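# Non-Expansive Particle Projections Exist Only in Dimension One, Yet Multivariate Quantile TD Learning Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile methods in distributional reinforcement learning represent a return distribution by $m$ equally weighted particles. Their theory rests on a projection onto such particle clouds that is non-expansive in a Wasserstein metric. We prove that for rewards of dimension $d\ge2$ no accurate projection of this kind exists, for any $W_p$ and any number of particles. At accuracy $\delta$, the best Lipschitz constant has order $\log(1/\delta)$ for $p=1$ and is polynomial in $1/\delta$ for $p\ge2$. Convergent algorithms exist nevertheless. A smoothed triangular projection gives particle dynamic programming and temporal-difference learning that converge to a unique fixed point, whose $W_1$ error has the optimal order $m^{-1/d}$.

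## 1 Introduction

We first recall distributional policy evaluation with vector rewards and the role that projections play in it. We then state two questions about particle representations, review what is known, and summarize our answers.

### 1.1 Multivariate Return Distributions

A Markov reward process (MRP) has a finite state space $\mathcal X$ and a discount factor $\gamma\in(0,1)$. In state $x$ it draws a reward and a next state $(R,X')\sim P(\cdot\mid x)$, with $R\in[0,1]^d$. The goal is to approximate the law $\eta^{\rm true}(x)$ of the return $\sum_{k\ge0}\gamma^kR_k$ started from $x$. These laws form a fixed point of the Bellman operator
$$(\mathcal T\eta)(x)=\mathrm{Law}(R+\gamma Z'),\qquad Z'\mid (R,X')\sim\eta(X').$$

For $p\in[1,\infty]$, let $W_p$ be the Wasserstein metric for the Euclidean norm, and let $\overline W_p(\eta,\eta')=\max_xW_p(\eta(x),\eta'(x))$. The operator $\mathcal T$ is a $\gamma$-contraction in each $\overline W_p$ (Bellemare et al., 2023; Zhang et al., 2021).

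### 1.2 Particle Representations

The equally weighted particle representation is
$$\mathcal P_m=\Big\{\tfrac1m\textstyle\sum_{i=1}^m\delta_{z_i}:\ z_i\in\mathbb R^d\Big\}.$$
Particles are unordered and may coincide. Since $\mathcal T$ does not preserve this class, dynamic programming (DP) iterates $\Pi\mathcal T$, where $\Pi$ maps distributions to $\mathcal P_m$ and acts state by state.

When $d=1$, one places the particles at the quantiles of levels $(2i-1)/(2m)$. This map is non-expansive in $W_\infty$, so $\Pi\mathcal T$ is a contraction (Dabney et al., 2018). Its sample-based version, quantile temporal-difference (TD) learning, converges almost surely (Rowland et al., 2024). For $d\ge2$ there are two questions.

1. Is there an accurate projection onto $\mathcal P_m$ that is non-expansive, so that the scalar argument carries over?
2. Are there accurate DP and TD algorithms on $\mathcal P_m$ that converge to a fixed point?

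### 1.3 Related Work and Contributions

Zhang et al. (2021) train multivariate particles with a maximum mean discrepancy (MMD) loss. The closest work to ours is Wiltzer et al. (2024), who identify the gap behind both questions. They observe that the nearest-point MMD projection onto $\mathcal P_m$ is neither unique nor non-expansive, that the projected operator is not known to have a fixed point, and that particle TD learning has no convergence analysis. Their particle DP schemes reach a neighbourhood of $\eta^{\rm true}$ in MMD. To obtain convergence they turn to variable weights on a prescribed support.

Debes and Tuytelaars (2026) prove contraction of the unprojected operator in sliced metrics. Recent finite-sample results for quantile methods concern scalar rewards (Cheng et al., 2026; Cheng and Zhang, 2026). The known counterexamples to non-expansiveness treat particular projections (Dabney et al., 2018; Lhéritier and Bondoux, 2022).

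Obstructions are also known when particles carry labels, or when many measures must be coupled simultaneously (Li and Anantharam, 2019; Lavenant, 2019). The rotating polygon used below appears in that role in Zhang et al. (2020). Unordered particles can exchange identities by colliding, so we argue instead with the calculus of multiple-valued functions (Almgren, 2000; De Lellis and Spadaro, 2011, 2015). Our bounds for $p<2$ are related to the non-embeddability of planar $W_1$ into $L_1$ (Naor and Schechtman, 2007) and to oblivious routing in $\ell_p$ (Englert and Räcke, 2009). Our upper bound uses randomly shifted quadtrees (Charikar, 2002; Indyk and Thaper, 2003).

Our algorithms use the triangular coupling of Rosenblatt (1952) and Knothe (1957), which also underlies autoregressive quantile networks (Ostrovski et al., 2018). Equalizing particle weights through a deterministic coupling is due to Reich (2013). Corenflos et al. (2021) regularize that coupling so that it varies smoothly with its input. We need the same property and obtain it from additive noise.

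We make three contributions.

- **Question 1 has a negative answer**, for every $d\ge2$ and every $p\in[1,\infty]$. The lower bounds apply to arbitrary maps into $\mathcal P_m$, uniformly in $m$. They extend to sliced Wasserstein and energy distances.
- **Contractive particle DP has an error floor.** Requiring $\Pi\mathcal T$ to be a Wasserstein contraction forces a projection error that more particles cannot reduce.
- **Question 2 has a positive answer.** We give multivariate quantile DP and TD algorithms with a unique fixed point, convergence rates, and error of optimal order in $m$.

All proofs are in the appendices.

## 2 Projections onto Particles

### 2.1 Accuracy and Stability

Let $B$ be the closed unit ball of $\mathbb R^d$ and $\mathcal P(B)$ the set of probability measures on it. A map $\Pi:\mathcal P(B)\to\mathcal P_m$ has *accuracy* $\delta$ if $W_1(\Pi\mu,\mu)\le\delta$ for all $\mu$. It is a *$(\delta,L)$-projection for $W_p$* if, in addition,
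$$W_p(\Pi\mu,\Pi\nu)\le L\,W_p(\mu,\nu)\qquad\text{for all }\mu,\nu\in\mathcal P(B).$$
Define
$$L_p(\delta)=\inf\{L:\ \text{a }(\delta,L)\text{-projection for }W_p\text{ exists for some }m\}.$$
This definition is permissive. Accuracy is measured in the weakest Wasserstein metric, $m$ is unrestricted, and $\Pi$ need not fix $\mathcal P_m$. The function $L_p$ is non-increasing.

### 2.2 The Scalar Case

Let $d=1$ and let $Q_\mu$ be the quantile function of $\mu$. Put
$$z_i=m\int_{(i-1)/m}^{i/m}Q_\mu(t)\,dt .$$
This map has accuracy $2/m$. Since $W_p(\mu,\nu)=\|Q_\mu-Q_\nu\|_{L^p}$, Jensen's inequality shows that it is non-expansive in every $W_p$. Hence $L_p(\delta)\le1$ for all $p$ and all $\delta>0$ when $d=1$.

## 3 Multivariate Quantile Methods via Triangular Couplings

### 3.1 The Smoothed Triangular Projection

Fix $K\ge2$, $m=K^d$ and $\epsilon>0$. Write $[K]=\{1,\dots,K\}$ and $\tau_l=l/(2K)$.

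A *table* $\vartheta$ has a real entry $\vartheta(u,l)$ for each level $j\in[d]$, prefix $u\in[K]^{j-1}$ and $l\in[2K-1]$. It has fewer than $3m$ entries. Those with odd $l$ are particle coordinates, and those with even $l$ are cell boundaries:

- For $i\in[K]^d$, the particle $z_i(\vartheta)$ has $j$th coordinate $\vartheta((i_1,\dots,i_{j-1}),2i_j-1)$.
- A point $y\in\mathbb R^d$ has a path $U_j=U_j(\vartheta,y)$, where $U_0$ is empty and
$$U_j=(U_{j-1},i_j),\qquad i_j=1+\#\{i\in[K-1]:\vartheta(U_{j-1},2i)<y_j\}.\tag{1}$$

Given a distribution $\mu$, let $Y=Z+\epsilon\xi$, where $Z\sim\mu$ and $\xi$ is an independent vector of i.i.d. standard logistic variables. The table of $\mu$ is the solution of
$$\mathbb E\Big[\mathbf 1\{U_{j-1}(\vartheta,Y)=u\}\big(\tau_l-\mathbf 1\{Y_j\le\vartheta(u,l)\}\big)\Big]=0\qquad\text{for all }j,u,l.\tag{2}$$

The solution exists and is unique, by induction on $j$. The event $\{U_{j-1}=u\}$ involves only lower levels and has probability $K^{1-j}$. The noise $\xi_j$ is independent of $(Z,U_{j-1})$, so $Y_j$ has a positive continuous conditional density on this event. Thus $\vartheta(u,l)$ is its unique conditional $\tau_l$-quantile, and the even entries split the event into $K$ equally likely parts.

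With $\vartheta$ the table of $\mu$, we set
$$\Pi_{K,\epsilon}\,\mu=\frac1m\sum_{i\in[K]^d}\delta_{z_i(\vartheta)}.$$
No grid or bound on the support is needed. For $d=1$ this is the usual quantile projection of the smoothed law.

### 3.2 Dynamic Programming and Temporal-Difference Learning

Multivariate quantile DP is the deterministic iteration $\eta_{k+1}=\Pi_{K,\epsilon}\mathcal T\eta_k$.

The TD method keeps one table per state, $\theta=(\theta_x)_{x\in\mathcal X}$, and applies stochastic approximation to (2). We write $\eta_\theta(x)$ for the particle cloud of $\theta_x$.

> **Algorithm 1: Multivariate quantile TD update**
>
> **Input:** tables $\theta$, transition $(x,r,x')$, step size $\alpha$.
> 1. Draw $I$ uniformly from $[K]^d$, and draw logistic noise $\xi$.
> 2. Set $Y=r+\gamma z_I(\theta_{x'})+\epsilon\xi$.
> 3. Compute the path $U_j=U_j(\theta_x,Y)$ by (1).
> 4. For all $j\in[d]$ and $l\in[2K-1]$, add $\alpha\big(\tau_l-\mathbf 1\{Y_j\le\theta_x(U_{j-1},l)\}\big)$ to $\theta_x(U_{j-1},l)$.

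One update costs $O(d\,m^{1/d})$ operations. The entries need not be kept sorted.

## 4 Theoretical Analysis

We first bound the stability of every particle projection and draw the consequence for Bellman operators. We then analyze the algorithms of Section 3.

### 4.1 Lipschitz Constants of Particle Projections

For $1<p<2$, let
$$\varphi_p(c)=(|1-c|^p+2|c|^p)^{1/p},\qquad \Lambda_p=\varphi_p(1/3)\big/\min_c\varphi_p(c).$$
Since $\varphi_p'(1/3)\ne0$, we have $\Lambda_p>1$.

**Proposition 4.1.** *Let $d\ge2$ and $0<\delta<1/1600$. There is a constant $C_d$, depending only on $d$, such that the following hold.*

*(a) For $p=1$,*
$$\frac{\log(1/\delta)-18}{42}\le L_1(\delta)\le C_d\log(1/\delta).$$

*(b) For $1<p<2$, $\lim_{\delta\to0}L_p(\delta)\ge\Lambda_p>1$. The limit is infinite if $d\ge3$.*

*(c) For $2\le p\le\infty$,*
$$(1600\,\delta)^{-1/4}\le L_p(\delta)\le C_d\,\delta^{-d-3}.$$

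Together with Section 2.2, this shows that for each $p\in[1,\infty]$, **non-expansive particle projections of arbitrarily small error exist if and only if $d=1$.**

There are two mechanisms. For $p\ge2$, turn a regular $k$-gon through the angle $2\pi/k$. This is a closed loop of measures, and it bounds a disc of measures of size $O(1/k)$. Particles that track the loop sweep an average area of order $1/k$. By Stokes' theorem, an $L$-Lipschitz image of the disc can account for area only $O(L^2/k^2)$.

For $p<2$, the derivative of a Lipschitz projection routes mass linearly in the perturbation of its input. Optimal routing is not linear, and we bound the resulting loss from below.

The operator $\mathcal T$ also contracts in sliced Wasserstein and energy distances. Recall that $SW_p^p(\mu,\nu)$ is the average, over unit vectors $e$, of $W_p^p$ between the projections of $\mu$ and $\nu$ on $e$. For $\alpha\in(0,2)$, the energy distance is given by
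$$E_\alpha(\mu,\nu)^2=-\iint|x-y|^\alpha\,d(\mu-\nu)(x)\,d(\mu-\nu)(y).$$

**Proposition 4.2.** *Let $\Pi:\mathcal P(B)\to\mathcal P_m$ have accuracy $\delta<\infty$.*

*(i) If $\Pi$ is $L$-Lipschitz for $SW_p$, where $1\le p<\infty$, then it is $L$-Lipschitz for $W_p$. In particular $L\ge L_p(\delta)$.*

*(ii) If $\Pi$ is Lipschitz for $E_\alpha$, then it is constant.*

### 4.2 An Error Floor for Contractive Bellman Updates

A contraction argument only needs $\Pi\mathcal T$ to be non-expansive, which allows $\Pi$ to expand by $1/\gamma$. Even this has a cost.

**Proposition 4.3.** *Let $d\ge2$ and let $\Pi:\mathcal P(B)\to\mathcal P_m$ have accuracy $\delta$. Suppose that, in every MRP with discount $\gamma$ and zero rewards,*
$$\overline W_p(\Pi\mathcal T\eta,\Pi\mathcal T\eta')\le\overline W_p(\eta,\eta')\qquad\text{for all }\eta,\eta'\in\mathcal P(B)^{\mathcal X}.\tag{3}$$
*Then, whatever $m$ is:*

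- *$\delta\ge\gamma e^{-18-42/\gamma}$ if $p=1$;*
- *$\delta\ge\delta_0(p,\gamma)>0$ if $1<p<2$ and either $d\ge3$ or $\gamma>1/\Lambda_p$;*
- *$\delta\ge\gamma^5/1600$ if $2\le p\le\infty$.*

*For $p\ge2$, the bound holds even if (3) is assumed only when every $\eta(x)$ and $\eta'(x)$ is a point mass.*

So in $W_\infty$, the metric of the scalar theory, it does not help to ask for contraction only on the particle class.

### 4.3 Convergence of Multivariate Quantile DP and TD

The projection $\Pi_{K,\epsilon}$ is subject to these lower bounds. However, level $j$ of a Bellman update depends only on levels up to $j$, and it contracts once the lower levels are held fixed. Errors can be amplified from one level to the next, but they never feed back.

**Proposition 4.4.** *In every MRP, $\Pi_{K,\epsilon}\mathcal T$ has a unique fixed point $\eta^*$. From any $\eta_0$, the DP iterates satisfy*
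$$\overline W_\infty(\eta_k,\eta^*)=O(k^{d-1}\gamma^k).$$
*If $\epsilon\le1/K$, then*
$$\overline W_1(\eta^*,\eta^{\rm true})\le\frac{4d}{(1-\gamma)^2}\,m^{-1/d}.$$

The order in $m$ is optimal for any method with $m$ atoms. A uniform reward on $[0,1]^d$ followed by zero rewards gives a uniform return, and $m$ balls of radius $c_dm^{-1/d}$ cover at most half of the cube.

**Proposition 4.5.** *Suppose that the state chain is irreducible. Run Algorithm 1 along a single trajectory, from any initial tables, with step sizes $\alpha_k=k^{-\beta}$ for some $\beta\in(1/2,1)$. Then, for every $\lambda\in(0,\beta-1/2)$, almost surely*
$$\overline W_\infty(\eta_{\theta_k},\eta^*)=O(k^{-\lambda}).$$

Both rates are asymptotic in $k$. Their constants depend on the MRP, $K$, $\epsilon$ and the initialization, and may be large when $\epsilon$ is small. In Proposition 4.5 the constant is random and also depends on $\beta$ and $\lambda$.

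## 5 Discussion

The Wasserstein contraction argument for equally weighted particles is specific to scalar rewards. Its conclusions are not: a unique fixed point, geometric convergence of DP and almost sure convergence of TD learning all hold in every dimension for a triangular projection. Proposition 4.1 does not mention Bellman operators, so it also limits the stability of any deterministic quantization or resampling rule with equal output weights.

Two quantitative questions remain. We have not found the exact exponent in Proposition 4.1(c). For $d=2$ and $1<p<2$, we have ruled out non-expansiveness but do not know whether $L_p$ is unbounded. Our convergence results concern tabular policy evaluation with the new projection, and make no claim about the MMD algorithm of Zhang et al. (2021).

## A Notation and Auxiliary Results

### A.1 Reductions

Between two elements of $\mathcal P_m$, each $W_p$ is attained by a permutation. Hence $W_1\le W_p\le W_\infty\le mW_1$ on $\mathcal P_m$.

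Let $B'\subseteq B$ be the unit ball of a coordinate subspace. Restrict $\Pi$ to $\mathcal P(B')$ and move each output particle to its nearest point in $B'$. The nearest-point map is 1-Lipschitz and fixes $B'$, so neither the accuracy nor the Wasserstein Lipschitz constants get worse. In the lower bounds of Appendix B we therefore assume that all particles lie in $B$. We take $d=2$, or $d=3$ where stated.

### A.2 Calculus for Unordered Particles

Let $\Omega\subset\mathbb R^n$ be a closed cube or disc, and let $F:\Omega\to\mathcal P_m$ be Lipschitz. We use three results of De Lellis and Spadaro.

**(F1) Differentiability** (2011, Theorem 1.13; 2015, Lemma 1.1). There are bounded measurable $z_i:\Omega\to\mathbb R^d$ and $A_i:\Omega\to\mathbb R^{d\times n}$ such that $F(t)=\frac1m\sum_i\delta_{z_i(t)}$ and, for almost every $t$,
$$W_\infty\Big(F(t+h),\ \tfrac1m\textstyle\sum_i\delta_{z_i(t)+A_i(t)h}\Big)=o(|h|).$$

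**(F2) Selection** (2011, Proposition 1.2). If $\Omega$ is an interval, the $z_i$ can be chosen Lipschitz.

**(F3) Stokes' theorem** (2015, Theorem 2.1, applied to the form $x\,dy-y\,dx$). Let $\Omega$ be a planar disc, let $d=2$, and identify $\mathbb R^2$ with $\mathbb C$. Let $w_i(\phi)$, $\phi\in[0,2\pi]$, be a Lipschitz selection of $F$ along the counterclockwise boundary. Then
$$\sum_i\int_0^{2\pi}\mathrm{Im}(\overline{w_i}\,w_i')\,d\phi=2\sum_i\int_\Omega\det A_i(t)\,dt .$$

At a point $t$ as in (F1), for all $v\in\mathbb R^n$, $f\in C^1$ and $p<\infty$,
$$\partial_v\!\int f\,dF(t)=\frac1m\sum_i\nabla f(z_i)\cdot A_iv,\qquad
\lim_{h\downarrow0}\frac{W_p(F(t+hv),F(t))}{h}=\Big(\frac1m\sum_i|A_iv|^p\Big)^{1/p}.\tag{4}$$
The second identity holds because, for small $h$, the point of $\operatorname{supp}F(t)$ nearest to $z_i+hA_iv$ is $z_i$.

### A.3 Linearizing a Projection

**Lemma A.1.** *Let $1\le p<\infty$ have conjugate exponent $q$, and let $\Pi$ be a $(\delta,L)$-projection for $W_p$ with particles in $B$. Let $\sigma_1,\dots,\sigma_n$ be signed measures such that*
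$$\mu_t=\mu_0+\textstyle\sum_jt_j\sigma_j\in\mathcal P(B)\qquad\text{for }t\in[-a,a]^n.$$
*Suppose that $t\mapsto\mu_t$ is $W_p$-Lipschitz, and that at interior points*
$$\limsup_{h\downarrow0}W_p(\mu_{t+hv},\mu_t)/h\le N(v).$$
*Then there are $\rho\in\mathcal P(B)$ with $W_1(\rho,\mu_0)\le\delta$, and a linear map $\Phi$ from $\mathbb R^n$ to $\mathbb R^d$-valued measures on $B$, such that*
$$\Big|\int\psi\cdot d\Phi(v)\Big|\le LN(v)\|\psi\|_{L^q(\rho)}\qquad\text{for continuous }\psi,\tag{5}$$
$$\Big|\int\nabla f\cdot d\Phi(v)-\sum_jv_j\int f\,d\sigma_j\Big|\le\frac{\delta\,\mathrm{Lip}(f)\,|v|_1}{a}\qquad\text{for }f\in C^1.\tag{6}$$

*Proof.* Apply (F1) to $F(t)=\Pi\mu_t$, and let $t$ be uniform on the cube. Set
$$\rho=\mathbb E\,F(t),\qquad\Phi(v)=\mathbb E\,\frac1m\sum_i(A_i(t)v)\,\delta_{z_i(t)}.$$
Since $\mathbb E\mu_t=\mu_0$, convexity of $W_1$ gives $W_1(\rho,\mu_0)\le\delta$. By (4), $(\frac1m\sum_i|A_iv|^p)^{1/p}\le LN(v)$ almost everywhere, and Hölder's inequality gives (5).

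The function $e(t)=\int f\,d(F(t)-\mu_t)$ is Lipschitz and bounded by $\delta\,\mathrm{Lip}(f)$. Integrating in $t_j$ gives $|\mathbb E\,\partial_je|\le\delta\,\mathrm{Lip}(f)/a$. By (4), the left side of (6) equals $|\sum_jv_j\,\mathbb E\,\partial_je|$. ∎

## B Proof of Proposition 4.1

### B.1 The Lower Bound for $p\ge2$

Let $\mathcal C$ be the $W_\infty$-closure of the set of equally weighted clouds in $B$, of all sizes.

**Lemma B.1.** *Let $d\ge2$ and $L\ge1$. Suppose that $\Pi:\mathcal C\to\mathcal P_m$ satisfies $W_1(\Pi\mu,\mu)\le\delta$ and $W_2(\Pi\mu,\Pi\nu)\le LW_\infty(\mu,\nu)$. Then $\delta\ge1/(1600L^4)$.*

Since $W_2\le W_p\le W_\infty$, applying this with $\max(L,1)$ gives the lower bound in (c).

*Proof.* We work in $\mathbb C$ and let $k=\lceil128L^2\rceil\le129L^2$.

**A disc of measures.** Let $b$ be uniform on $[-\pi,\pi]$ and let $J$ be independent and uniform on $[k]$. For $t=re^{i\phi}$ with $r\le2$, put
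$$H_r(b)=\begin{cases}b-r\sin b,&r\le1,\\(2-r)(b-\sin b),&1\le r\le2,\end{cases}\qquad
\mu_t=\mathrm{Law}\Big(\exp\frac{i(\phi+H_r(b)+2\pi J)}{k}\Big).$$
The measure $\mu_t$ depends only on the law of $\phi+H_r(b)$ modulo $2\pi$, so it is well defined. Discretizing $b$ shows that $\mu_t\in\mathcal C$.

For $r\le1$, this law is that of $a-\mathrm{Im}(\bar te^{ia})$ with $a$ uniform modulo $2\pi$, an expression that is 1-Lipschitz in $t$. For $r\ge1$, the gradient of $\phi+H_r(b)$ in $t$ has norm at most $\sqrt{\pi^2+1}<4$. Thus $t\mapsto\mu_t$ is $(4/k)$-Lipschitz for $W_\infty$.

On the boundary $r=2$, the measure $\mu_t$ is uniform on $S_\phi=\{z:z^k=e^{i\phi}\}$, and it is $(1/k)$-Lipschitz in $\phi$.

Let $F(t)=\Pi\mu_t$. Choose a boundary selection $w_1,\dots,w_m$ by (F2), and set
$$\mathcal I=\frac1{2\pi m}\sum_{l=1}^m\int_0^{2\pi}\mathrm{Im}(\overline{w_l}\,w_l')\,d\phi .$$

**Bounding $\mathcal I$ from above.** By (4) and Cauchy–Schwarz,
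$$\frac1m\sum_l|\det A_l|\le\frac1m\sum_l|A_le_1|\,|A_le_2|\le\frac{16L^2}{k^2}.$$
The disc has area $4\pi$, so (F3) gives $\mathcal I\le64L^2/k^2$.

**Bounding $\mathcal I$ from below.** The Lipschitz function $\phi\mapsto\frac1{mk}\sum_l\mathrm{Im}(w_l^ke^{-i\phi})$ is symmetric in the particles, so it takes the same value at $0$ and $2\pi$. Subtracting its derivative from the integrand gives
$$\mathcal I=\frac1{2\pi m}\sum_l\int_0^{2\pi}\Big[\mathrm{Im}\big((\overline{w_l}-w_l^{k-1}e^{-i\phi})\,w_l'\big)+\frac1k\mathrm{Re}(w_l^ke^{-i\phi})\Big]d\phi .$$

Let $s_l=\mathrm{dist}(w_l,S_\phi)$. Accuracy gives $\frac1m\sum_ls_l\le\delta$. Every $z\in S_\phi$ satisfies $z^ke^{-i\phi}=1$ and $z^{k-1}e^{-i\phi}=\bar z$. Since $|w_l|\le1$, it follows that
$$\mathrm{Re}(w_l^ke^{-i\phi})\ge1-ks_l,\qquad|\overline{w_l}-w_l^{k-1}e^{-i\phi}|^2\le\min(2,ks_l)^2\le2ks_l .$$
By (4) on the boundary, $\frac1m\sum_l|w_l'|^2\le L^2/k^2$ almost everywhere. Cauchy–Schwarz now yields
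$$\mathcal I\ge\frac{1-k\delta-L\sqrt{2k\delta}}{k}.$$

**Conclusion.** The two bounds give $k\delta+L\sqrt{2k\delta}\ge1-64L^2/k\ge1/2$. With $y=L^2\sqrt\delta$, this implies $129y^2+\sqrt{258}\,y\ge1/2$. That inequality fails for $y\le1/40$. ∎

### B.2 The Lower Bound for $p=1$

Let $n=\lfloor\delta^{-1/3}\rfloor$, $S=[-\frac12,\frac12]^2$ and $o=(1,0)$. Let $\mathcal G$ be the grid of spacing $1/n$ in $S$, which has $M=(n+1)^2$ points. Apply Lemma A.1 with
$$\mu_0=\tfrac12\delta_o+\tfrac1{2M}\sum_{g\in\mathcal G}\delta_g,\qquad\sigma_g=\delta_g-\delta_o,\qquad a=\tfrac1{2M},\qquad N(v)=\sup_{\mathrm{Lip}(f)\le1}\sum_gv_g\big(f(g)-f(o)\big).$$

For $y\in S$, let $\omega(y)\in\mathbb R^{\mathcal G}$ be the bilinear interpolation weights of $y$, and put $\Phi_y=\Phi(\omega(y))$. We have $N(\omega(y))\le2$. Also, $\partial_j\omega(y)$ is $n$ times a convex combination of differences of point masses at adjacent grid points, so $N(\partial_j\omega(y))\le1$. By (5), the total variation norms satisfy
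$$\|\Phi_y\|\le2L,\qquad\|\partial_{y_j}\Phi_y\|\le L\quad\text{a.e.}\tag{7}$$

Let $f(x)=-\frac12\log(n^{-2}+|x|^2)$, which is $(n/2)$-Lipschitz. If $\omega_g(y)>0$, then $f(g-y)\ge\log n-\frac12\log3$. Moreover $f(o-y)\le\log2$. We have $\delta nM\le4$ and $n\ge\delta^{-1/3}/2$, so (6) gives
$$\int\nabla f(x-y)\cdot d\Phi_y(x)\ge\log n-\log(2\sqrt3)-\delta nM\ge\tfrac13\log(1/\delta)-6.\tag{8}$$

We now bound an average of the left side. Define smooth vector fields
$$\psi_j(x)=-x_j\,x\,G(|x|),\qquad G(r)=\int_0^1\frac{s^2\,ds}{n^{-2}+s^2r^2},\qquad j=1,2.$$
Then $|\psi_j|\le1$. Since $(r^3G)'=r^2/(n^{-2}+r^2)$,
$$\partial_1\psi_1+\partial_2\psi_2=-x\,(3G+rG')=\nabla f .$$

The probability density $\chi(y)=36(\frac14-y_1^2)(\frac14-y_2^2)$ vanishes on $\partial S$ and has $\int_S|\partial_j\chi|=3$. Integration by parts in $y$ and (7) give
$$\int_S\chi(y)\int\nabla f(x-y)\cdot d\Phi_y(x)\,dy=\sum_{j=1}^2\int_S\int\psi_j(x-y)\cdot d\big[\partial_{y_j}(\chi\Phi_y)\big](x)\,dy\le14L .$$
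Comparing with (8) proves the lower bound in (a).

### B.3 The Lower Bounds for $1<p<2$

Consider a finite connected graph $(V,E)$ drawn in $B$ with straight edges that meet only at common endpoints. Orient each edge $e$ from $e^-$ to $e^+$. The divergence of a flow $J\in\mathbb R^E$ is $\partial J=\sum_eJ_e(\delta_{e^+}-\delta_{e^-})$, viewed as a vector in $\mathbb R^V$ with sum zero.

**Lemma B.2.** *Let $1<p<\infty$. Suppose that a $(\delta,L)$-projection for $W_p$ exists for every $\delta>0$. Then there is a linear map $\mathcal R$ from zero-sum vectors to flows such that*
$$\partial\mathcal R(v)=v\quad\text{for all }v,\qquad|\mathcal R(\partial J)|_p\le L|J|_p\quad\text{for all }J.$$

*Proof.* Let $\ell_e$ be the length of $e$ and $q=p/(p-1)$. Choose masses $w_e\propto\ell_e^q$ with sum $1/2$, so that $\kappa=\ell_ew_e^{-1/q}$ does not depend on $e$. Let $\mu_0$ spread mass $w_e$ uniformly on each edge $e$ and put mass $1/(2|V|)$ on each vertex.

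Fix a vertex $o$. Take $\sigma_x=\delta_x-\delta_o$ for $x\ne o$, and $a=1/(4|V|^2)$. We identify a direction $v$ with the zero-sum vector $\sum_xv_x\sigma_x$. Every vertex has mass at least $1/(4|V|)$ under every $\mu_t$.

Suppose that $\partial J=v$. We transport $\mu_t$ to $\mu_{t+hv}$ as follows. On each edge, slide the mass in the direction of the flow by $s_e=h|J_e|\ell_e/w_e$, stopping at the endpoint. Refill the vacated segment with mass $h|J_e|$ from the other endpoint. This is possible whenever $h|J|_1$ is below a constant depending only on the drawn graph. The $p$th-power cost is at most
$$\sum_e(w_e+h|J_e|)\,s_e^p=h^p\kappa^p|J|_p^p\,\big(1+O(h|J|_1)\big).$$
Hence $t\mapsto\mu_t$ is Lipschitz, and Lemma A.1 applies with $N(v)=\kappa\min\{|J|_p:\partial J=v\}$.

Now let $\delta\to0$. The measures $\rho$ converge weakly to $\mu_0$. By (5) the maps $\Phi$ are uniformly bounded in total variation, so a subsequence converges weakly to a linear map. Its values satisfy (5) with $\rho=\mu_0$, and (6) with right side zero. By $L^q$ duality they have densities $u_v$ with respect to $\mu_0$, linear in $v$, such that
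$$\|u_v\|_{L^p(\mu_0)}\le LN(v),\qquad\int\nabla f\cdot u_v\,d\mu_0=\sum_{x\in V}v_xf(x)\quad\text{for }f\in C^1.\tag{9}$$

Let $e^\circ$ be the open edge and $\mathbf t_e$ its unit tangent. Define
$$\mathcal R(v)_e=\frac1{\ell_e}\int_{e^\circ}u_v\cdot\mathbf t_e\,d\mu_0 .$$
Hölder's inequality gives $|\mathcal R(v)_e|\le\kappa^{-1}\|u_v\mathbf 1_{e^\circ}\|_{L^p(\mu_0)}$. Therefore $|\mathcal R(v)|_p\le LN(v)/\kappa$, which is the required bound.

Finally, fix $x\in V$. Choose smooth functions on the graph that equal $1$ near $x$ and $0$ near the other vertices, and whose derivatives along each open edge $e$ converge boundedly to $(\mathbf 1\{e^+=x\}-\mathbf 1\{e^-=x\})/\ell_e$. Each extends to a smooth function on $\mathbb R^d$ that is constant near every vertex. Dominated convergence in (9) gives $(\partial\mathcal R(v))_x=v_x$. ∎

To prove (b), let $L$ be any finite number greater than $\lim_{\delta\to0}L_p(\delta)$. Lemma B.2 then applies.

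**A triangle.** Orient a triangle cyclically, so that $\ker\partial$ is spanned by $\mathbf 1=(1,1,1)$. For the coordinate flows $e_1,e_2,e_3$ we can write $\mathcal R(\partial e_j)=e_j-c_j\mathbf 1$. Since $\sum_j\partial e_j=0$, linearity gives $\sum_jc_j=1$.

Applying the lemma to $J=e_j-c\mathbf 1$ for every $c$ gives $\varphi_p(c_j)\le L\min\varphi_p$. By convexity, $\varphi_p(1/3)\le L\min\varphi_p$. Thus $L\ge\Lambda_p$.

**A hypercube.** Let $d=3$. Draw the graph $\{-1,1\}^n$ in $B$ with no four vertices coplanar, so that edges do not cross.

Write a flow as $(J_1,\dots,J_n)$, where $J_i(x)$ is the flow into $x$ along its edge in direction $i$. Then $J_i$ is odd in $x_i$ and $\partial J=\sum_iJ_i$. The $\ell_p$ norm is a fixed multiple of
$$\|J\|=\Big(\sum_i\mathbb E_x|J_i(x)|^p\Big)^{1/p},$$
where $x$ is uniform on the hypercube.

For $i\ne j$, put $a_{ij}=\mathbb E_x[x_ix_j\,\mathcal R(x_ix_j)_i]$. Multiply the identity $\partial\mathcal R(x_ix_j)=x_ix_j$ by $x_ix_j$ and average. A component $k\notin\{i,j\}$ contributes zero, because it is odd in $x_k$. Hence $a_{ij}+a_{ji}=1$, and some $j$ satisfies
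$$\sum_{i\ne j}a_{ij}\ge\frac{n-1}2.$$

For independent uniform signs $s_i$, let $v^s=x_j\sum_{i\ne j}s_ix_i$. This is the divergence of the flow whose $j$th component is $v^s$ and whose other components vanish. As $p\le2$, that flow has norm at most $\sqrt{n-1}$. So $\|\mathcal R(v^s)\|\le L\sqrt{n-1}$.

By linearity, $a_{ij}=\mathbb E_s\mathbb E_x[s_ix_ix_j\mathcal R(v^s)_i]$. Hölder's inequality then gives
$$\frac{n-1}2\le\mathbb E_s\sum_{i\ne j}\mathbb E_x|\mathcal R(v^s)_i|\le(n-1)^{1-1/p}\,L\sqrt{n-1}.$$
Thus $L\ge\frac12(n-1)^{1/p-1/2}$ for every $n$, which is impossible. This proves (b).

### B.4 The Upper Bounds

Let $n=2^h$ be the least power of two with $n\ge16\sqrt d/\delta$. Consider the grid in $[-1,1]^d$ with $n$ points per axis and spacing $s=2/(n-1)$. Let $\omega(y)$ be the multilinear interpolation weights, and put $\nu=\int\omega(y)\,d\mu(y)$. Then $W_1(\nu,\mu)\le4\sqrt d/n$.

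For a shift $\varsigma\in\{0,\dots,n-1\}$, extend the grid by $\varsigma$ points below and $n-\varsigma$ points above in each coordinate. Form the complete dyadic tree of the extended grid. Its level-$l$ cells have $2^l$ points per axis, for $0\le l\le h+1$. For a cell $c$, let $x_c$ be its lowest corner, $c^+$ its parent, and $N_c$ its number of strict descendants. Put
$$N=N_{\rm root}\le2(2n)^d,\qquad m_0=nN,\qquad a_c=m_0\,\nu(c)+N_c .$$

Place particles as follows:

- For each non-root $c$, put one particle at $y_c=x_{c^+}+(a_c-\lfloor a_c\rfloor)(x_c-x_{c^+})$.
- For each $c$, put $\lfloor a_c\rfloor-\sum_{c'}(\lfloor a_{c'}\rfloor+1)$ particles at $x_c$, where $c'$ ranges over the children of $c$.

These counts are non-negative, because $a_c=\sum_{c'}(a_{c'}+1)$ at internal cells. There are $m_0+N$ particles in total. Let $\Pi\mu$ be the union of the $n$ clouds, one per shift, so that $m=O_d(n^{d+2})$.

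**Accuracy.** Each leaf $c$ receives at least $m_0\nu(c)-1$ particles. Each normalized cloud therefore agrees with $\nu$ except on mass $2N/m_0=2/n$. The extended grid has diameter at most $6\sqrt d$. Hence $W_1(\Pi\mu,\mu)\le16\sqrt d/n\le\delta$.

**Stability.** The sum of a 1-Lipschitz function $f$ over one cloud is
$$(m_0+N)f(x_{\rm root})+\sum_{c\ne{\rm root}}\Big[\lfloor a_c\rfloor\big(f(x_c)-f(x_{c^+})\big)+f(y_c)-f(x_{c^+})\Big].$$
Each bracket is a continuous, $|x_c-x_{c^+}|$-Lipschitz function of $a_c$. So $W_1(\Pi\mu,\Pi\mu')\le\mathcal N(\nu-\nu')$ for the seminorm
$$\mathcal N(\sigma)=\mathbb E_\varsigma\sum_{c\ne{\rm root}}|x_c-x_{c^+}|\,|\sigma(c)| .$$

Adjacent grid points $g,g'$ are separated at level $l\le h$ for a fraction $2^{-l}$ of the shifts. At that level, $|x_c-x_{c^+}|\le\sqrt d\,s\,2^{l+1}$. Hence $\mathcal N(\delta_g-\delta_{g'})\le4\sqrt d\,(h+1)s$.

It follows that $y\mapsto\omega(y)$ is $4d(h+1)$-Lipschitz for $\mathcal N$. Integrating over an optimal coupling gives
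$$W_1(\Pi\mu,\Pi\mu')\le4d(h+1)\,W_1(\mu,\mu').$$
This is the upper bound in (a). Since $W_p\le mW_1$ on $\mathcal P_m$ and $W_1\le W_p$ in general, the upper bound in (c) follows as well. ∎

## C Proofs of Propositions 4.2 and 4.3

*Proof of Proposition 4.2.* (i) We use the agreement of $SW_p$ and $W_p$ near discrete measures, observed for $p=2$ by Park and Slepčev (2023). Let $c^p$ be the average of $|e\cdot e_1|^p$ over unit vectors $e$. Projecting an optimal coupling shows that $SW_p\le cW_p$.

Fix $\nu\in\mathcal P_m$ with particles $z_i$. Let $\nu'$ have particles $z_i+v_i$, and put $s=\max_i|v_i|$. If distinct points of $\operatorname{supp}\nu$ have projections on $e$ more than $2s$ apart, then matching $e\cdot z_i$ with $e\cdot(z_i+v_i)$ is optimal. The remaining directions have measure $o(1)$ as $s\to0$. Thus
$$SW_p(\nu,\nu')\ge(c-o(1))\,W_p(\nu,\nu')\qquad\text{as }\nu'\to\nu\text{ in }\mathcal P_m .$$

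All particles of $\Pi\mu$ lie within $m\delta$ of $B$. The set of such clouds is compact, so $SW_p$ and $W_p$ induce the same topology on it, and $\Pi$ is $W_p$-continuous. Consequently, at every $\mu$,
$$\limsup_{\mu'\to\mu}\frac{W_p(\Pi\mu,\Pi\mu')}{W_p(\mu,\mu')}\le L .$$
Since $(\mathcal P(B),W_p)$ is a geodesic space, $\Pi$ is $L$-Lipschitz.

(ii) The square $E_\alpha(\nu,\nu')^2$ is a constant multiple of $\int|\hat\nu-\hat\nu'|^2|\zeta|^{-d-\alpha}d\zeta$ (Székely and Rizzo, 2013).

Suppose that a particle $z$ of $\nu'\in\mathcal P_m$ is at distance $s>0$ from $\operatorname{supp}\nu$. Let $f\ge0$ be smooth and supported in the open unit ball, with $f(0)=1$. Fourier inversion and Cauchy–Schwarz give
$$\frac1m\le\int f\Big(\frac{x-z}s\Big)\,d(\nu'-\nu)(x)\le Cs^{-\alpha/2}E_\alpha(\nu,\nu').$$
So on $\mathcal P_m$ the Hausdorff distance between supports is at most $(CmE_\alpha)^{2/\alpha}$.

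Along any segment $\mu_t=(1-t)\mu+t\mu'$, the support of $\Pi\mu_t$ is therefore Hölder continuous with exponent $2/\alpha>1$, and hence constant. Only finitely many elements of $\mathcal P_m$ have a given support. By continuity, $\Pi\mu_t$ is constant. ∎

*Proof of Proposition 4.3.* Let $D_\gamma$ denote dilation of measures by $\gamma$, and put $\Pi'=D_{1/\gamma}\Pi D_\gamma$. This map has accuracy $\delta/\gamma$.

In the one-state MRP with zero reward, $\mathcal T=D_\gamma$. So (3) says that $\Pi'$ is $(1/\gamma)$-Lipschitz, whence $L_p(\delta/\gamma)\le1/\gamma$. Either $\delta/\gamma\ge1/1600$ or Proposition 4.1 applies, and the three bounds follow in both cases.

For the last claim, take $n$ states and uniform transitions. If $\eta(j)=\delta_{z_j}$, then $(\mathcal T\eta)(x)=D_\gamma(\frac1n\sum_j\delta_{z_j})$. Any two equally weighted clouds $\mu,\nu$ in $B$ can be listed with a common $n$ and matched optimally for $W_\infty$. For $p\ge2$, (3) then gives
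$$W_2(\Pi'\mu,\Pi'\nu)\le W_\infty(\mu,\nu)/\gamma .$$
Since $\mathcal P_m$ is complete, the restriction of $\Pi'$ to such clouds extends to $\mathcal C$ with the same accuracy and Lipschitz constant. Lemma B.1 gives $\delta/\gamma\ge\gamma^4/1600$. ∎

## D Proofs of Propositions 4.4 and 4.5

### D.1 Notation and Auxiliary Results

Index the entries of $\theta$ by $a=(x,u,l)$. Let $\|\theta\|_j$ be the largest absolute value of a level-$j$ entry.

Under $\mathbb E_x$, draw $(R,X')\sim P(\cdot\mid x)$, and independently a uniform $I\in[K]^d$ and logistic noise $\xi$. Put $Y(\theta)=R+\gamma z_I(\theta_{X'})+\epsilon\xi$. With common random variables,
$$|Y_j(\theta)-Y_j(\bar\theta)|\le\gamma\|\theta-\bar\theta\|_j.\tag{10}$$
For $a=(x,u,l)$ at level $j$, define
$$g_a(\theta,\theta')=\mathbb E_x\Big[\mathbf 1\{U_{j-1}(\theta'_x,Y(\theta))=u\}\big(\tau_l-\mathbf 1\{Y_j(\theta)\le\theta'_a\}\big)\Big].$$
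By Section 3.1, the equation $g(\theta,\theta')=0$ has a unique solution $\theta'=\Gamma(\theta)$, and $\Pi_{K,\epsilon}\mathcal T\eta_\theta=\eta_{\Gamma(\theta)}$.

**Lemma D.1.** *The map $\Gamma$ has a unique fixed point $\theta^*$.*

*Proof.* Levels up to $j$ of $\Gamma(\theta)$ depend only on levels up to $j$ of $\theta$. Hold the levels below $j$ fixed. The events $\{U_{j-1}(\Gamma(\theta)_x,Y(\theta))=u\}$ are then fixed.

By (10), a change $\Delta$ in level $j$ moves every conditional quantile of $Y_j$ by at most $\gamma\|\Delta\|_j$. So $\Gamma$ acts on level $j$ as a $\gamma$-contraction. Apply Banach's theorem for $j=1,\dots,d$ in turn. ∎

**Lemma D.2.** *Each $g_a$ is Lipschitz and bounded by 1. Moreover, there are $c_0,C_0>0$ with the following property. If $a$ has level $j$, $s\in\{-1,1\}$, $b\ge0$ and*
$$s(\theta'_a-\theta^*_a)\ge\gamma\|\theta-\theta^*\|_j+b,$$
*then*
$$s\,g_a(\theta,\theta')\le-c_0\min(b,1)+C_0\sum_{i<j}\big(\|\theta-\theta^*\|_i+\|\theta'-\theta^*\|_i\big).\tag{11}$$

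*Proof.* Compare two pairs $(\theta,\theta')$ and $(\bar\theta,\bar\theta')$ using common random variables. Put $\Delta_i=\|\theta-\bar\theta\|_i+\|\theta'-\bar\theta'\|_i$.

If the two paths first differ at level $i$, then one of the $K-1$ comparisons in (1) has different outcomes. Condition on everything except $\xi_i$, which does not affect the common prefix. By (10), each disagreement confines $\epsilon\xi_i$ to an interval of length at most $\Delta_i$. The density of $\epsilon\xi_i$ is at most $1/(4\epsilon)$. With $C_0=K/(4\epsilon)$, we obtain
$$\mathbb P_x(\text{the two values of }U_{j-1}\text{ differ})\le C_0\sum_{i<j}\Delta_i.\tag{12}$$
The same argument applies to the final comparison in the definition of $g_a$. This proves the Lipschitz property, and $|g_a|\le1$ is immediate.

Let $Y^*=Y(\theta^*)$ and $A^*=\{U_{j-1}(\theta^*_x,Y^*)=u\}$. By (12), replacing the path event in $g_a(\theta,\theta')$ by $A^*$ changes the value by at most the last term of (11).

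For $s=1$, the hypothesis and (10) show that $Y_j^*\le\theta_a^*+b$ implies $Y_j(\theta)\le\theta'_a$. Since $g_a(\theta^*,\theta^*)=0$,
$$\mathbb E_x\big[\mathbf 1_{A^*}(\tau_l-\mathbf 1\{Y_j(\theta)\le\theta_a'\})\big]\le-\mathbb P_x\big(A^*,\ \theta^*_a<Y_j^*\le\theta_a^*+b\big).$$
For $s=-1$, the inequality $Y_j(\theta)\le\theta_a'$ implies $Y_j^*\le\theta_a^*-b$. The same expectation is then at least $\mathbb P_x(A^*,\ \theta_a^*-b<Y_j^*\le\theta_a^*)$.

On $A^*$, the variable $Y_j^*$ has a positive continuous density. There are finitely many indices $a$, so both probabilities are at least $c_0\min(b,1)$ for some $c_0>0$. ∎

**Lemma D.3.** *If each coordinate of $Z\sim\mu$ lies in an interval of length $D$, then*
$$W_1(\Pi_{K,\epsilon}\mu,\mu)\le d\Big(\frac D{2K}+2.8\,\epsilon\Big).$$

*Proof.* Let $\vartheta$ be the table of $\mu$. The particle $\hat Z=z_{U_d(\vartheta,Y)}(\vartheta)$ has law $\Pi_{K,\epsilon}\mu$.

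Condition on $U_{j-1}=u$, and let $Q_Y,Q_Z$ be the conditional quantile functions of $Y_j$ and $Z_j$. Write $I_i=((i-1)/K,i/K)$. A median minimizes the mean absolute deviation, so
$$\begin{aligned}
\mathbb E\big[|Y_j-\hat Z_j|\ \big|\ U_{j-1}=u\big]&=\sum_i\int_{I_i}|Q_Y(t)-Q_Y(\tau_{2i-1})|\,dt\\
&\le\sum_i\int_{I_i}|Q_Y(t)-Q_Z(\tau_{2i-1})|\,dt\\
&\le\|Q_Y-Q_Z\|_{L^1}+\frac D{2K}\ \le\ \epsilon\,\mathbb E|\xi_j|+\frac D{2K}.
\end{aligned}$$
Add $\mathbb E|Z_j-Y_j|=\epsilon\,\mathbb E|\xi_j|$, use $\mathbb E|\xi_j|=2\log2<1.4$, and sum over $j$. ∎

### D.2 Proof of Proposition 4.4

**Uniqueness.** The collection $\eta^*=\eta_{\theta^*}$ is a fixed point. If $\eta$ is any fixed point, let $\theta$ be the tables of $\mathcal T\eta$. Then $\eta=\eta_\theta$ and $\Gamma(\theta)=\theta$, so $\eta=\eta^*$.

**Rate.** For $k\ge1$ we have $\eta_k=\eta_{\theta_k}$, with $\theta_{k+1}=\Gamma(\theta_k)$. Put
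$$e_k^j=\|\theta_k-\theta^*\|_j,\qquad S_k^j=\sum_{i<j}(e_k^i+e_{k+1}^i).$$
We show by induction on $j$ that $e_k^j=O(k^{j-1}\gamma^k)$. We have $S_k^1=0$, and for $j\ge2$ the induction hypothesis gives $S^j_k=O(k^{j-2}\gamma^k)$.

Suppose that $b=e_{k+1}^j-\gamma e_k^j$ is positive. Apply (11) to an entry attaining $e_{k+1}^j$. Since $g(\theta_k,\theta_{k+1})=0$, we get $c_0\min(b,1)\le C_0S_k^j$. Hence, for all large $k$,
$$e_{k+1}^j\le\gamma e_k^j+(C_0/c_0)\,S_k^j .$$
Dividing by $\gamma^{k+1}$ and summing completes the induction. Finally, $\overline W_\infty(\eta_k,\eta^*)\le\sum_je_k^j$.

**Accuracy.** The logistic quantiles at the levels $\tau_l$ have absolute value at most $\log(2K)$. Let $\theta^+$ and $\theta^-$ be the largest and smallest level-$j$ entries of $\theta^*$. Since $\xi_j$ is independent of $U_{j-1}$, the fixed-point equation gives
$$\theta^+\le1+\gamma\theta^++\epsilon\log(2K),\qquad\theta^-\ge\gamma\theta^--\epsilon\log(2K).$$
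For $\epsilon\le1/K$ this yields $\theta^+-\theta^-\le D:=2.4/(1-\gamma)$. Each coordinate of $(\mathcal T\eta^*)(x)$ thus lies in an interval of length $1+\gamma D\le D$.

By Lemma D.3 and the contraction property of $\mathcal T$,
$$\overline W_1(\eta^*,\eta^{\rm true})\le\overline W_1(\Pi_{K,\epsilon}\mathcal T\eta^*,\mathcal T\eta^*)+\gamma\overline W_1(\eta^*,\eta^{\rm true})\le\frac{4d}{K(1-\gamma)}+\gamma\overline W_1(\eta^*,\eta^{\rm true}).$$
Rearranging gives the stated bound. ∎

### D.3 Proof of Proposition 4.5

Let $(X_k)$ be the state chain, $\varpi$ its stationary law and $\mathsf P$ its transition matrix. For $a=(x,u,l)$, write $g_{k,a}=g_a(\theta_k,\theta_k)$.

Algorithm 1 has the form $\theta_{k+1}=\theta_k+\alpha_kH_k$ with $|H_{k,a}|\le1$. Given the history up to $(X_k,\theta_k)$, the mean of $H_{k,a}$ is $\mathbf 1\{X_k=x\}\,g_{k,a}$. Put $\zeta_{k,a}=H_{k,a}-\varpi(x)g_{k,a}$.

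**Controlling the noise.** We use the Poisson-equation method (Benveniste et al., 1990). Irreducibility gives a function $f$ on $\mathcal X$ with $f-\mathsf Pf=\mathbf 1_{\{x\}}-\varpi(x)$. Then
$$\zeta_{k,a}=\big(H_{k,a}-\mathbf 1\{X_k=x\}g_{k,a}\big)+\big(f(X_{k+1})-\mathsf Pf(X_k)\big)g_{k,a}+\big(f(X_k)-f(X_{k+1})\big)g_{k,a}.$$

Let $w_k=k^{\lambda-\beta}$. Both $\sum_kw_k^2$ and $\sum_kw_k\alpha_k$ are finite. The first two terms above are bounded martingale differences, so their sums with weights $w_k$ converge almost surely.

By Lemma D.2, $|g_{k+1,a}-g_{k,a}|=O(\alpha_k)$. So $w_kg_{k,a}$ has bounded variation and tends to zero, and the weighted sum of the third term converges by summation by parts.

Thus $\sum_kw_k\zeta_k$ converges almost surely. Since $\alpha_k=k^{-\lambda}w_k$, another summation by parts gives
$$r_k:=\sum_{i\ge k}\alpha_i\zeta_i=o(k^{-\lambda}).$$
Fix a sample path on which this holds.

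**Controlling each level.** We prove $\|\theta_k-\theta^*\|_j=O(k^{-\lambda})$ by induction on $j$. Let
$$D_k=\theta_k-\theta^*+r_k,\qquad M_k=\|D_k\|_j,\qquad b_k=(1-\gamma)M_k/4 .$$
Then $D_{k+1,a}=D_{k,a}+\alpha_k\varpi(x)g_{k,a}$. In particular, $M_{k+1}\le M_k+\alpha_k$.

By the induction hypothesis, there are $A$ and $k_0$ such that, whenever $k\ge k_0$ and $M_k\ge Ak^{-\lambda}$,
$$b_k\ge\max(2\|r_k\|_j,\alpha_k),\qquad2C_0\sum_{i<j}\|\theta_k-\theta^*\|_i\le\tfrac12c_0\min(b_k,1).$$
For such $k$, consider an entry $a$ at level $j$.

- Suppose that $|D_{k,a}|\ge\gamma M_k+2b_k$, and let $s$ be the sign of $D_{k,a}$. Then $s(\theta_{k,a}-\theta_a^*)\ge\gamma\|\theta_k-\theta^*\|_j+b_k$. By (11), $s\,g_{k,a}\le-\frac12c_0\min(b_k,1)$. The step has size at most $b_k$, so it cannot change the sign. Hence $|D_{k+1,a}|\le M_k-\frac12c_0\,\varpi(x)\,\alpha_k\min(b_k,1)$.
- Otherwise, $|D_{k+1,a}|\le\gamma M_k+3b_k=M_k-b_k$.

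Since $\alpha_k\le1$ and $\min_x\varpi(x)>0$, there is $c>0$ such that
$$k\ge k_0\ \text{ and }\ M_k\ge Ak^{-\lambda}\quad\Longrightarrow\quad M_{k+1}\le M_k-c\,\alpha_k\min(M_k,1).\tag{13}$$

When $M_k<Ak^{-\lambda}$ we have $M_{k+1}\le A+1$. So $(M_k)$ is bounded, and the conclusion of (13) implies $M_{k+1}\le(1-c'\alpha_k)M_k$ for some $c'>0$.

Put $V_k=k^\lambda M_k$. If $V_k\ge A$ and $k$ is large, then, because $\beta<1$,
$$V_{k+1}\le(1+1/k)^\lambda(1-c'k^{-\beta})\,V_k\le V_k .$$
If $V_k<A$, then $V_{k+1}\le2(A+1)$. Hence $(V_k)$ is bounded, and
$$\|\theta_k-\theta^*\|_j\le M_k+\|r_k\|_j=O(k^{-\lambda}).$$
This completes the induction. The proposition follows from $\overline W_\infty(\eta_{\theta_k},\eta^*)\le\sum_j\|\theta_k-\theta^*\|_j$. ∎
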